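# A condition number theorem for higher-order singular values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hackbusch, Kressner and Uschmajew showed that the Gram matrices of the matricizations of a tensor can be changed arbitrarily, subject to equal traces, within a Frobenius ball of radius proportional to $\kappa^2$. Here $\kappa$ is the smallest singular value of the derivative of the Gram map. We determine how far this can be improved for real $n\times\dots\times n$ tensors of order $d\ge3$ whose norm is free to vary. Let $\delta$ be the spectral-norm distance from a feasible tuple of Gram matrices to the infeasible tuples, and let $\kappa_*$ be the largest $\kappa$ among the tensors realizing it. We prove $c\,\delta\le\kappa_*^2\le256\,d\,\delta$ with an absolute constant $c>0$. The upper bound enlarges the guaranteed spectral-norm radius by a factor of order $\sqrt n$. The lower bound shows that, for fixed $d$, the new radius is optimal up to a constant at every feasible tuple, provided the best tensor is chosen. The constant $c$ is not explicit, but it can be replaced by $4-o(1)$ as $n^d\to\infty$. Finally, an example shows that Newton's method does not share this improvement: for $n\ge64$, its known radius of convergence is optimal in the worst case up to an absolute factor.

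**Keywords:** Tensors · higher-order singular values · distance to infeasibility · Newton method

## 1 Introduction

The singular values of the $d$ principal matricizations of a tensor constrain each other [9]. Hackbusch, Kressner and Uschmajew [8] proved that they are nevertheless locally independent for almost every $n\times\dots\times n$ tensor of order $d\ge3$. Their analysis of a Newton method also gives a radius within which all perturbations can be realized. The present paper compares that radius with the true one.

For complex tensors, feasibility is the one-body quantum marginal problem. It is described by finitely many linear inequalities [13, 17, 19], but these descriptions do not say how well conditioned a realizing tensor can be. Conditioning estimates for Gaussian tensors appear in [5, 10]. For operator scaling, which involves two modes, Kwok, Lau and Ramachandran [14] use a spectral gap to correct spectral-norm deviations from the identity. Schilling, Benavides-Riveros and Vrana [18] show that near-equality in one of the linear inequalities forces a tensor to be close to a degenerate one, assuming sufficiently separated eigenvalues.

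Our result is a two-sided estimate that holds at all feasible tuples, with constants independent of $n$. It is a condition number theorem in the tradition of Demmel [3].

### 1.1 Notation

Throughout, $d\ge3$, $n\ge2$, and $V=(\mathbb R^n)^{\otimes d}$ carries the Frobenius norm $\|\cdot\|$. We use the following objects.

- $\mathscr P$ is the space of tuples $A=(A_1,\dots,A_d)$ of real symmetric $n\times n$ matrices with equal traces. Its dimension is $m\le dn^2$.
- On $\mathscr P$ we set $\langle A,B\rangle=\sum_j\operatorname{tr}(A_jB_j)$, $\|A\|^2=\langle A,A\rangle$, $\|A\|_\infty=\max_j\|A_j\|_2$, and $\mathbf I=(I,\dots,I)$.
- $\Phi(X)\in\mathscr P$ is the tuple of Gram matrices of the principal matricizations of $X\in V$.
- $\hat A=\sum_j I\otimes\dots\otimes A_j\otimes\dots\otimes I$, for any tuple of $n\times n$ matrices.
- $L_X:\mathscr P\to V$ is the map $A\mapsto\hat AX$, and $s(X)=\min_{\|A\|=1}\|\hat AX\|$.

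Since $\langle\Phi(X),A\rangle=\langle X,\hat AX\rangle$, we have $\Phi'(X)=2L_X^T$. The $m$th singular value of $\Phi'(X)$ is therefore
$$\kappa(X)=2s(X).$$
In [8], off-diagonal entries are counted only once, so the quantity used there lies between $\kappa/\sqrt2$ and $\kappa$. By [8, Prop. 2.7 and Sec. 3], $\kappa(X)>0$ for almost all $X$. Orthogonal changes of basis in the modes preserve $\kappa$.

With $\nu=n^{d-1}$, all $A\in\mathscr P$ and $Z\in V$ satisfy
$$\|\hat A\|_2\le\sqrt d\,\|A\|,\quad \operatorname{tr}\hat A=\nu\langle A,\mathbf I\rangle,\quad \operatorname{tr}\hat A^2\ge\nu\|A\|^2,\quad \|L_Z\|_F^2\le dn\|Z\|^2. \tag{1.1}$$
The third relation uses the equality of traces. The fourth holds because the squares of an orthonormal basis of the symmetric matrices sum to $\frac{n+1}2I$. By the first, $s$ is $\sqrt d$-Lipschitz.

## 2 Problem statement

Call $G\in\mathscr P$ *feasible* if $G\in\Phi(V)$. As in [8, Sec. 5], tensors are not normalized. The map $\Phi$ is proper, so its fibres are compact and its image is closed.

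**Definition 2.1.** For feasible $G$, let
$$\delta(G)=\inf\{\|E\|_\infty: E\in\mathscr P,\ G+E\text{ is infeasible}\},\qquad \kappa_*(G)=\max_{\Phi(X)=G}\kappa(X).$$

By orthogonal invariance and Weyl's inequality, $\delta(G)$ is the largest amount by which all $dn$ squared singular values can be moved simultaneously and arbitrarily, as long as their $d$ sums agree.

Theorem 5.1 of [8] realizes all perturbations of $\Phi(X)$ up to a Frobenius norm of order $\kappa(X)^2/\sqrt d$. This bounds $\delta$ from below by a multiple of $\kappa_*^2/(d\sqrt n)$.

**Problem 2.2.** *How much can this bound be improved? Can a tuple be far from infeasibility although every tensor realizing it is ill-conditioned?*

Our main result answers both questions.

**Theorem 2.3.** *There is an absolute constant $c>0$ such that, for all $d\ge3$, $n\ge2$ and all feasible $G$,*
$$c\,\delta(G)\le\kappa_*(G)^2\le256\,d\,\delta(G).$$

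Together with [8, Prop. 2.5], this gives a converse to the sufficient condition [8, Prop. 2.6]. A configuration of singular values is an interior point of the feasible set exactly when *some* tensor realizing it has a surjective derivative $\Phi'$.

Since $G-\delta(G)\mathbf I$ is feasible, the lower bound follows from the next statement.

**Theorem 2.4.** *There is an absolute constant $c>0$ such that, for every $Y\in V$ and $t>0$, some $X\in V$ satisfies*
$$\Phi(X)=\Phi(Y)+t\,\mathbf I,\qquad \kappa(X)^2\ge\max\{c,\ 4(1-\varepsilon_{n,d})\}\,t,$$
*where $\varepsilon_{n,d}=28\,d\,n^{(5-2d)/4}\sqrt{\log(dn^2)}$.*

Because $(2d-5)/4\ge d/12$, we have $\varepsilon_{n,d}\to0$ as $n^d\to\infty$. The factor $4$ is optimal. Indeed, if $\Phi(X)=t\mathbf I$ and $A$ has a single nonzero, traceless component, then $\|\hat AX\|^2=t\|A\|^2$.

Section 3 proves the upper bound, Section 4 proves Theorem 2.4, and Section 5 treats Newton's method.

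## 3 Proof of the upper bound in Theorem 2.3

Let $s=s(X)>0$. We have to show that
$$\Phi(X)+E\ \text{ is feasible whenever }E\in\mathscr P,\ \|E\|_\infty\le\frac{s^2}{64d}. \tag{3.1}$$

**Case $n\le64$.** Solve $\dot Z=\Phi'(Z)^+E$ with $Z(0)=X$. Then $\|\dot Z\|\le\|E\|/(2s(Z))$, so $s(Z)^2$ changes at a rate of at most $\sqrt d\,\|E\|\le d\sqrt n\,\|E\|_\infty\le s^2/8$. Hence the solution exists on $[0,1]$, and $\Phi(Z(1))=\Phi(X)+E$.

For the rest of the section, let $n>64$.

### 3.1 The inequalities describing feasibility

Write $\lambda(G)\in\mathscr P$ for the diagonal tuple of decreasingly ordered eigenvalues of $G$. For diagonal $\Lambda\in\mathscr P$, the *weight* of a multi-index $\mathbf i$ is $\sum_j\Lambda_j(i_j,i_j)=\langle\Lambda,\Phi(e_{\mathbf i})\rangle$, where $e_{\mathbf i}$ is the standard basis tensor. Let $V_{<0}$ be the complex span of the $e_{\mathbf i}$ of negative weight.

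We use the following known result. There are finitely many nonzero diagonal $\Lambda\in\mathscr P$ such that $G\in\mathscr P$ is feasible if and only if $\langle\Lambda,\lambda(G)\rangle\ge0$ for all of them, and each has these properties:

- **(R1)** The tuples $\Phi(e_{\mathbf i})$ of weight zero span the hyperplane $\Lambda^\perp$ in the space of diagonal tuples in $\mathscr P$.
- **(R2)** There are a complex tensor $\psi$ supported on weight zero, and a complex space of tuples $B$ of strictly triangular matrices, such that $B\mapsto\hat B\psi$ maps this space isomorphically onto $V_{<0}$. In particular, $\dim V_{<0}\le dn^2/2$.

For complex tensors this is [19, Thm. 1.1] for the group $\mathrm U(1)\times \mathrm{SU}(n)^d$. Its assumption that the cone of spectra has full dimension holds by [8, Thm. 2.4]. Real tensors produce the same spectra as complex ones, by the real convexity theorem of O'Shea and Sjamaar [16] applied to complex conjugation.

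We first show that the nontrivial inequalities are spread over many eigenvalues.

**Lemma 3.1.** *For each such $\Lambda$, either $\langle\Lambda,\lambda\rangle$ is a positive multiple of one entry of $\lambda$, or the number $w=\langle\Lambda,\mathbf I\rangle/n$ is positive and*
$$\|\hat\Lambda\|_2\le8w,\qquad |\langle\Lambda,D\rangle|\le8nw\|D\|_\infty\quad\text{for all diagonal }D\in\mathscr P.$$

*Proof.* If some index of some mode occurs in no multi-index of weight zero, (R1) gives the first alternative. The multiple is positive because the inequality is valid. Assume now that every index occurs.

Let $b_j$ be the diagonal of $\Lambda_j$ minus its minimum, which is attained at an index $o_j$. The weights then take the form $\sum_jb_j(i_j)-z$. By assumption $0\le b_j\le z$, and $z>0$ because $\Lambda\ne0$. Hence $\|\hat\Lambda\|_2\le(d-1)z$. Equality of traces also gives
$$|\langle\Lambda,D\rangle|=\Big|\sum_{j,i}\big(b_j(i)-z/d\big)D_j(i,i)\Big|\le n(d-1)z\|D\|_\infty.$$
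If $\beta_j$ is the mean of $b_j$, then $w=\sum_j\beta_j-z$. It remains to prove
$$w\ge(d-1)z/8. \tag{3.2}$$

**Case $d\ge8$.** Let $nx_j$ be the number of indices $i\ne o_j$ with $b_j(i)<z/2$. Replacing two coordinates of $o=(o_1,\dots,o_d)$ by such indices gives a negative weight. Thus $\sum_{j<k}x_jx_k\le d/2$ by (R2). As $x_j\le1$, the sum $S=\sum_jx_j$ satisfies $S^2\le S+d$, so $S\le1+\sqrt d$. Since $\beta_j\ge\frac z2(1-x_j-1/n)$, we obtain
$$w\ge\frac z2\Big(\frac{63}{64}d-\sqrt d-3\Big)\ge\frac{(d-1)z}8 .$$

**Case $3\le d\le7$.** Fix two modes, say $1$ and $2$. Suppose that $b_1(i)+b_2(k)<z$ on a rectangle $J_1\times J_2$ with $|J_1|+|J_2|=n+e$ and $e\ge1$. The matrix $M=\psi(\cdot,\cdot,o_3,\dots,o_d)$ vanishes on this rectangle. Consequently, the spaces
$$U=\{u\in\mathbb C^{J_1}:u^TM=0\},\qquad W=\{v\in\mathbb C^{J_2}:Mv=0\}$$
have dimension at least $e$.

Every bilinear form on $U\times W$ equals $u^TZ(\cdot,\cdot,o_3,\dots,o_d)v$ for some $Z\in V_{<0}$. For $Z=\hat B\psi$, this form depends only on row $o_j$ of $B_j$ for $j\ge3$. So (R2) implies $e^2\le(d-2)n$.

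Put $e_0=\lfloor\sqrt{(d-2)n}\rfloor$. It follows that, for $e_0<k\le n$, the $k$th smallest entry of $b_1$ and the $(n+e_0+1-k)$th smallest entry of $b_2$ sum to at least $z$. Summation over $k$ gives
$$\beta_1+\beta_2\ge(1-e_0/n)z\ge(1-\sqrt{d-2}/8)z.$$
Averaging over all pairs of modes, we get $w\ge\big[\frac d2(1-\sqrt{d-2}/8)-1\big]z$. This implies (3.2) for $d=3,\dots,7$. □

### 3.2 The slack of an inequality

The next argument adapts the descent idea of [18]. The trace bound of Lemma 3.1 removes the need for separated eigenvalues.

**Lemma 3.2.** *In the second case of Lemma 3.1, the function $f(Z)=\langle\Lambda,\lambda(\Phi(Z))\rangle$ satisfies $f(X)\ge nw\,s(X)^2/(8d)$ for all $X\in V$.*

*Proof.* By continuity, we may assume that $s(X)>0$ and that all Gram matrices of $X$ have simple spectra. Let $\mathcal C\subset\mathscr P$ be the convex hull of the tuples $(U_j\Lambda_jU_j^T)_j$ with orthogonal $U_j$. Every $A\in\mathcal C$ has $\|\hat A\|_2\le8w$ and $\langle A,\mathbf I\rangle=nw$. The latter gives $\|A\|^2\ge nw^2/d$, and therefore
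$$\rho^2:=\min_{A\in\mathcal C}\|\hat AX\|^2\ge s(X)^2nw^2/d.$$
By convexity there is a unit tensor $H$ with $\langle\hat AX,H\rangle\ge\rho$ for all $A\in\mathcal C$.

On the line $Z=X-\tau H$, the spectra are simple except at finitely many points. Away from these points, $\nabla f(Z)=2\hat AZ$ for some $A\in\mathcal C$, so
$$\frac{d}{d\tau}f(X-\tau H)\le-2\rho+16w\tau.$$
Integrating up to $\tau=\rho/(8w)$ and using $f\ge0$ yields $f(X)\ge\rho^2/(8w)$. □

We can now prove (3.1). By Weyl's inequality, $E$ moves each eigenvalue by at most $s^2/(64d)$. An inequality of the second kind thus changes by at most $nws^2/(8d)$, and it remains valid by Lemma 3.2.

For the first kind, take a unit vector $v$, and let $A$ be $\mathbf I/(dn)$ with $vv^T-I/n$ added in mode $j$. Then $\|A\|^2\ge1/2$ and $\|\hat AX\|^2=v^T\Phi(X)_jv$. All eigenvalues of $\Phi(X)$ are therefore at least $s^2/2$, and they remain positive. This proves the upper bound.

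## 4 Proof of Theorem 2.4

We first prove the bound $4(1-\varepsilon_{n,d})t$. We then prove a bound $c_{n,d}\,t$, with $c_{n,d}>0$, for each fixed format. Only finitely many formats have $\varepsilon_{n,d}>1/2$, so the two bounds together give an absolute constant.

### 4.1 Large formats

If $H\in\ker\Phi'(X)$, then $\Phi(X+H)=\Phi(X)+\Phi(H)$. We take small steps of this kind in random directions and control $s$ by a spectral potential, in the spirit of the barrier method of [1]. The following lemma shows that restricting the directions to the kernel costs little.

**Lemma 4.1.** *Let $s=s(X)>0$, and let $\Pi$ be the orthogonal projector onto the range of $L_X$. Then*
$$\|\hat A\Pi\|_F\le4d\,n^{3/4}\,\|\hat AX\|/s\qquad\text{for all }A\in\mathscr P.$$

*Proof.* Normalize $\|\hat AX\|=s$, so that $\|A\|\le1$, and choose bases in which $A$ is diagonal. Call a diagonal entry *large* if its modulus exceeds $\theta=d^{-1/2}n^{-1/4}$. There are at most $d\sqrt n$ large entries. Let $A'$ retain only these, and define the diagonal operator $T=(|\hat A'|-d\theta)_+$. Since $\|\hat A-\hat A'\|_2\le d\theta$,
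$$0\le T\le|\hat A|\le T+2d\theta.$$
In particular, $\|TX\|\le s$ and $\|T\|_2\le\sqrt d$.

Let $\mathscr Q\subset\mathscr P$ consist of the tuples whose rows and columns at the large entries vanish. Its codimension is at most $dn^{3/2}$. Put $L_0=L_X|_{\mathscr Q}$ and $\Pi_0=L_0L_0^+$. For $B\in\mathscr Q$, the operator $\hat B$ commutes with $\hat A'$, and hence with $T$. Thus $TL_0=L_{TX}|_{\mathscr Q}$, and (1.1) gives $\|T\Pi_0\|_F\le\|L_{TX}\|_F/s\le\sqrt{dn}$.

The projector $\Pi-\Pi_0$ has rank at most $dn^{3/2}$. Altogether,
$$\|\hat A\Pi\|_F\le2d\theta\sqrt m+\sqrt{dn}+\sqrt d\,\sqrt{dn^{3/2}}\le4dn^{3/4}.\qquad\square$$

Set
$$\eta=4dn^{3/4}/\sqrt\nu,\qquad \ell=\sqrt{\log(dn^2)},\qquad p=\lceil\ell/\eta\rceil.$$
Then $\varepsilon_{n,d}=7\eta\ell$, and we may assume that this number is less than $1$. Define $M(X)=L_X^TL_X$, $\Psi(X)=\operatorname{tr}M(X)^{-p}$ and $F=\Psi^{-1/p}$, with $F=0$ where $s=0$. The function $F$ is continuous, and $0\le F\le s^2$.

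**Lemma 4.2.** *If $s(X)>0$, then for every sufficiently small $h>0$ there is $X'$ with*
$$\Phi(X')=\Phi(X)+h\mathbf I,\qquad F(X')\ge F(X)+(1-\varepsilon_{n,d})h.$$

*Proof.* Let $H$ be a random tensor with finitely many values in $\ker\Phi'(X)$, mean zero and covariance $(I-\Pi)/\nu$. A suitably scaled, randomly signed element of an orthonormal basis of the kernel has these properties.

For each value of $H$, the equation $\Phi(X+\tau H+\tau^2K)=\Phi(X)+\tau^2\mathbf I$ reduces to
$$\Phi'(X)[K]+\Phi(H)+\tau\Phi'(H)[K]+\tau^2\Phi(K)=\mathbf I.$$
By the implicit function theorem, it has a smooth solution $K(\tau)$ in the range of $\Pi$ for small $\tau$. Let $X(\tau)$ be the resulting tensor, and put $K=K(0)$. With $S_Z=L_X^TL_Z+L_Z^TL_X$,
$$M(X(\tau))=M(X)+\tau S_H+\tau^2\big(M(H)+S_K\big)+O(\tau^3).$$

We write matrices in an orthonormal eigenbasis $(B_a)$ of $M(X)$, with eigenvalues $\mu_a\ge s^2$. The tensors $u_a=\hat B_aX/\sqrt{\mu_a}$ form an orthonormal basis of the range of $\Pi$. We need three estimates.

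First, (1.1) and Lemma 4.1 give
$$\mathbb E\,M(H)_{aa}=\nu^{-1}\big(\operatorname{tr}\hat B_a^2-\|\hat B_a\Pi\|_F^2\big)\ge1-\eta^2\mu_a/s^2. \tag{4.1}$$

Second, write $\bar K=\mathbb EK=\hat AX$ with $A\in\mathscr P$. Then
$$2\|\bar K\|^2=\langle\mathbf I-\mathbb E\Phi(H),A\rangle=\nu^{-1}\operatorname{tr}(\Pi\hat A)\le\eta\sqrt{m/\nu}\;\|\bar K\|/s.$$
Since $dm/\nu\le d^2n^{3-d}\le9$, it follows that
$$|\mathbb E(S_K)_{aa}|\le2\sqrt{d\mu_a}\,\|\bar K\|\le3\eta\,\mu_a/s^2. \tag{4.2}$$

Third, $(S_H)_{ab}=\sqrt{\mu_a}\langle\hat B_bu_a,H\rangle+\sqrt{\mu_b}\langle\hat B_au_b,H\rangle$. Therefore
$$\sum_b\frac{\mathbb E(S_H)_{ab}^2}{\mu_b}\le\frac2\nu\Big(\frac{\mu_a}{s^2}\|L_{u_a}\|_F^2+\|\hat B_a\Pi\|_F^2\Big)\le4\eta^2\mu_a/s^2. \tag{4.3}$$

For symmetric $S$, the linear term in the expansion of $\operatorname{tr}(M+S)^{-p}$ is $-p\sum_a\mu_a^{-p-1}S_{aa}$. The quadratic term is
$$\frac p2\sum_{a,b}\frac{S_{ab}^2}{\mu_a\mu_b}\sum_{k=0}^p\mu_a^{-k}\mu_b^{k-p}\ \le\ \frac{p(p+1)}2\sum_a\mu_a^{-p-1}\sum_b\frac{S_{ab}^2}{\mu_b},$$
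by the weighted inequality of arithmetic and geometric means. With $\gamma=3\eta+(2p+3)\eta^2$, the estimates (4.1)–(4.3) yield
$$\mathbb E\Psi(X(\tau))\le\Psi(X)-p\tau^2\Big(\sum_a\mu_a^{-p-1}-\gamma\Psi(X)/s^2\Big)+O(\tau^3).$$

The power mean inequality gives $\sum_a\mu_a^{-p-1}\ge m^{-1/p}\Psi^{1+1/p}$, and $s^{-2}\le\Psi^{1/p}$. So for each small $\tau$, some value of $H$ satisfies
$$F(X(\tau))\ge F(X)+(m^{-1/p}-\gamma)\tau^2-O(|\tau|^3).$$
Finally, $1-m^{-1/p}\le\ell^2/p\le\eta\ell$ and $\gamma\le3\eta+2\eta\ell+5\eta^2<6\eta\ell$. Hence $m^{-1/p}-\gamma>1-\varepsilon_{n,d}$, and we take $h=\tau^2$. □

Suppose that $s(Y)>0$. Consider the set of $t\ge0$ for which some $X$ satisfies
$$\Phi(X)=\Phi(Y)+t\mathbf I,\qquad F(X)\ge F(Y)+(1-\varepsilon_{n,d})t.$$
This set contains $0$ and is closed by compactness. By Lemma 4.2, it contains a right neighbourhood of each of its points. So it equals $[0,\infty)$.

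A general $Y$ is a limit of tensors with $s>0$, and we pass to a convergent subsequence of the corresponding $X$. Since $\kappa^2\ge4F$, this proves the bound $4(1-\varepsilon_{n,d})t$.

### 4.2 A fixed format other than $2\times2\times2$

In this subsection, constants $C$ may depend on $n$ and $d$, but not on $Y$ or $t$. We obtain $X$ by maximizing a function that has logarithmic poles at all tensors with $s=0$. The idea that such maximizers stay away from the poles comes from polynomial plank theorems [7].

**Lemma 4.3.** *There is a nonzero real homogeneous polynomial $q$ on $V$, of degree $D>0$ and invariant under $\mathrm{SL}_n(\mathbb C)^d$, such that every $X\in V$ is within distance $Cs(X)$ of a real zero of $q$.*

*Proof.* For $(n,d)\ne(2,3)$, a generic complex tensor has a closed orbit and a finite stabilizer [4, Thm. 1.5]. The tensors with positive-dimensional stabilizer form a Zariski closed invariant cone, which is preserved by complex conjugation. Invariants separate disjoint closed invariant sets, so some nonzero invariant vanishes on this cone. Passing to a homogeneous component and its real or imaginary part gives $q$. For $g\in\mathrm{GL}_n(\mathbb C)^d$,
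$$|q(gX)|=|q(X)|\prod_j|\det g_j|^{D/n}. \tag{4.4}$$
If $\hat AX=0$ for some $A\in\mathscr P\setminus\{0\}$, then $q(X)=0$. This holds by construction if the $A_j$ are traceless, and by (4.4) with $g=e^A$ otherwise.

The diagonal entries of $\hat A$ are linear forms in a diagonal $A\in\mathscr P$. There are only finitely many families of these forms. So there is $\gamma>0$ such that any family without a common nonzero root has, at each unit $A$, a member of modulus at least $\gamma$.

Given $X$, choose a unit $A$ with $\|\hat AX\|=s(X)$ and make it diagonal by an orthogonal change of bases, which preserves $|q|$. Delete the entries of $X$ at which $|\hat A|\ge\gamma$. This moves $X$ by at most $s(X)/\gamma$. The forms at the remaining entries have a common root $A'\ne0$. Thus $\hat A'$ annihilates the new tensor, which is therefore a zero of $q$. □

By orthogonal invariance, assume that $\Phi(Y)$ is diagonal with entries $\lambda_{j,1}\ge\dots\ge\lambda_{j,n}\ge\lambda_{j,n+1}:=0$. Let $\Delta_k$ denote the $k$th leading principal minor. For complex $Z$, put
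$$\varphi(Z)=\inf_{g\in\mathrm{GL}_n(\mathbb C)^d}\big(\|gZ\|^2+\chi(g)\big),\qquad \chi(g)=\sum_{j,k}(\lambda_{j,k}-\lambda_{j,k+1})\log\Delta_k\big((g_j^*g_j)^{-1}\big).$$
This is a variant of the logarithmic capacity used in tensor scaling [2]. Part (iii) below is an instance of the Kiselman–Loeb minimum principle [12, 15]; we include a proof.

**Lemma 4.4.**

*(i) $\varphi(Z)\le\|Z\|^2$, with equality at $Z=Y$.*

*(ii) $\varphi(bZ)=\varphi(Z)+2\sum_{j,k}\lambda_{j,k}\log|b_j(k,k)|$ for invertible lower triangular $b_j$.*

*(iii) $\varphi$ is plurisubharmonic.*

*Proof.* (i) The inequality comes from $g=\mathbf I$. The expression being minimized depends only on the matrices $g_j^*g_j$, so we may take $g=e^{\tau A}$ with Hermitian $A_j$. It is then convex in $\tau$, because the squared norm and the minors are nonnegative combinations of exponentials. For $Z=Y$, its derivative at $\tau=0$ vanishes.

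(ii) Substitute $\chi(gb)=\chi(g)-2\sum_{j,k}\lambda_{j,k}\log|b_j(k,k)|$.

(iii) As an infimum of continuous functions, $\varphi$ is upper semicontinuous. Let $v$ be continuous on the unit circle, with $v(z)>\varphi(Z+zH)$. By compactness, there is a piecewise constant $g(z)$ with $\|g(z)(Z+zH)\|^2+\chi(g(z))<v(z)$.

The Wiener–Masani factorization theorem [20] gives holomorphic matrix functions $h_j$ on the unit disc, bounded together with their inverses, whose radial limits satisfy $h_j^*h_j=g_j^*g_j$ almost everywhere. The function $\|h(z)(Z+zH)\|^2+\chi(h(z))$ is bounded, and it is subharmonic by the Cauchy–Binet formula. Its value at $0$ is at least $\varphi(Z)$ and at most the mean of $v$. Taking the infimum over $v$ proves the submean inequality. □

Now let $\|Y\|\le1$, let $t$ be small, and put $\xi=nt/D$. Define
$$J(Z)=\varphi(Z)+2\xi\log|q(Z)|-\|Z\|^2.$$

**Step 1: a real maximizer has the required Gram matrices.** Fix a real unit tensor $H_0$ with $q(H_0)\ne0$. The function
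$$u(z)=\varphi(Y+zH_0)-\|Y\|^2-2\langle Y,H_0\rangle\operatorname{Re}z$$
is subharmonic, with $u(0)=0$ and $u(z)\le|z|^2$.

Every subharmonic $v\le0$ on the disc $|z|<2$ satisfies $\int_{-1}^1v(x)\,dx\ge Cv(0)$. By the Riesz decomposition, it suffices to check this when $-v$ is harmonic or a Green function. Harnack's inequality covers harmonic functions and poles of modulus greater than $3/2$. For the other poles, the integral of the Green function is bounded and its value at $0$ is at least $\log(4/3)$.

Apply this to $v(z)=u(\sqrt\xi z)-4\xi$. It shows that the mean of $u$ over $[-\sqrt\xi,\sqrt\xi]$ is at least $-C\xi$. Factoring the polynomial $x\mapsto q(Y+xH_0)$ shows that the mean of $\log|q(Y+xH_0)|$ over this interval is at least $\log|q(H_0)|+D(\log\sqrt\xi-1)$. Hence
$$\sup_VJ\ge-C\xi\log(1/\xi). \tag{4.5}$$

By Lemma 4.4(i) and (ii), $\varphi$ grows at most logarithmically. So $J$ attains its supremum over $V$ at a real tensor $X$, and $q(X)\ne0$. Differentiate $J(e^{\tau B}X)$ at $\tau=0$ for real lower triangular $B_j$, using Lemma 4.4(ii) and (4.4). Since Gram matrices are symmetric, this gives
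$$\Phi(X)=\Phi(Y)+(\xi D/n)\mathbf I=\Phi(Y)+t\mathbf I.$$
In particular, $\|X\|^2\le1+nt$.

**Step 2: the maximizer is far from the zeros of $q$.** Suppose $q(X+\rho H)=0$, where $H$ is a real unit tensor and $\rho>0$. Put
$$W(z)=\xi^{-1}\big(J(X+zH)-J(X)+2(\operatorname{Im}z)^2\big).$$
As $2(\operatorname{Im}z)^2-|z|^2$ is harmonic, both $W$ and $W-2\log|z-\rho|$ are subharmonic. Moreover, $W(0)=0$, and $W\le0$ on the real line.

By (4.5) and $J\le2\xi\log|q|$, we have $W(z)\le N+2|z|^2/\xi$ for $|z|\le1$, where $N=C\log(1/\xi)\ge1$. Hence $W\le3N$ on the disc of radius $R=\sqrt{\xi N}\le1$. In each of the two half-discs, the harmonic measure of the arc at $z$ is at most $2|z|/R$. Thus $W(z)\le6N|z|/R$ for $|z|\le R$.

If $2\rho\le R$, the submean inequality for $W-2\log|z-\rho|$ on the circle $|z|=2\rho$ gives $2\log2\le12N\rho/R$. Whether or not $2\rho\le R$, we conclude that $\rho\ge R/(12N)$. By Lemma 4.3,
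$$\kappa(X)^2\ge\frac{t}{C\log(1/t)}. \tag{4.6}$$

**Step 3: removing the logarithm.** For small $t>0$, the function
$$\omega(t)=\inf_{\|Y\|\le1}\kappa_*(\Phi(Y)+t\mathbf I)^2$$
is positive and semialgebraic. Therefore $\omega(t)\sim at^\alpha$ as $t\to0$, for some $a>0$ and some rational $\alpha$. Estimate (4.6) forces $\alpha\le1$, so $\omega(t)\ge c_{n,d}\,t$ for small $t$. Rescaling $(Y,t)$ to $(rY,r^2t)$ extends this bound to all $Y$ and $t$.

### 4.3 The format $2\times2\times2$

Let $\mu_j$ be the smaller eigenvalue of the $j$th Gram matrix of $Y$. By the polygon inequalities [11], each $\mu_j$ is at most the sum of the other two. Hence the numbers
$$p_j=\tfrac12(\mu_1+\mu_2+\mu_3)-\mu_j\quad(j=1,2,3),\qquad p_0=\|Y\|^2-p_1-p_2-p_3$$
are nonnegative. Take
$$X=x_0e_{000}+x_1e_{011}+x_2e_{101}+x_3e_{110},\qquad x_i^2=p_i+t/2,\qquad x_0x_1x_2x_3<0.$$
Up to orthogonal changes of basis, $\Phi(X)=\Phi(Y)+t\mathbf I$.

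Diagonal tuples and tuples with zero diagonal have orthogonal images under $L_X$, so we treat them separately. For diagonal $A\in\mathscr P$, the four entries of $\hat A$ on the support of $X$ determine $A$. Thus $\|\hat AX\|^2\ge t\|A\|^2/C$.

Now let $A_j=\alpha_j\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. In the bases $(e_0\pm e_1)/\sqrt2$, one finds
$$\|\hat AX\|^2=\sum_{\sigma\in\{\pm1\}^3/\pm}y_\sigma^2\,(\sigma\cdot\alpha)^2,\qquad y_\sigma=\tfrac12(x_0+\sigma_2\sigma_3x_1+\sigma_1\sigma_3x_2+\sigma_1\sigma_2x_3).$$
Any two of the four classes have representatives $\sigma,\sigma'$ that differ in one sign, say the first. With $\theta=\sigma_2\sigma_3$,
$$y_\sigma^2+y_{\sigma'}^2=\tfrac12\big((x_0+\theta x_1)^2+(x_2+\theta x_3)^2\big)\ge t,$$
because one of $\theta x_0x_1$ and $\theta x_2x_3$ is positive. So at least three of the $y_\sigma^2$ are at least $t/2$. Any three of the four vectors $\sigma$ are linearly independent, and again $\|\hat AX\|^2\ge t\|A\|^2/C$.

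This completes the proofs of Theorems 2.4 and 2.3.

## 5 Optimality of the Newton radius

The method of [8, Sec. 5] for solving $\Phi(X)=G$ is
$$X_{k+1}=X_k-\Phi'(X_k)^+\big(\Phi(X_k)-G\big). \tag{5.1}$$
One might hope that it converges on the larger ball (3.1). The next result rules this out. Its construction uses two devices familiar from the lower bounds of Franks and Reichenbach [6]: free supports and geometrically growing weights.

**Theorem 5.1.** *For all $d\ge3$ and $n\ge64$, there are $X_0\in V$ with $\kappa(X_0)>0$ and $E\in\mathscr P$ with*
$$\|E\|_\infty\le\frac{36\,\kappa(X_0)^2}{d\sqrt n},\qquad \|E\|\le\frac{36\,\kappa(X_0)^2}{\sqrt d},$$
*such that the residuals of (5.1) for $G=\Phi(X_0)+E$ stay bounded away from zero. The same holds with arbitrary step lengths. For $n\ge9216^2$, the target $G$ is feasible.*

In the norms of [8], this means that the constant $1/6$ in [8, Thm. 5.1] cannot be replaced by $72$.

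*Proof.* **The support.** Choose $K\ge1$ with $n/64<4^K\le n$ and $2K\equiv n\pmod3$. Then $r=(n-2K)/3$ lies in $[n/4,n/3]$. Index every mode by the $n$-element set
$$T=\big(\{-1,0,1\}\times\mathbb Z_r\big)\cup\{(\pm2^k,0):1\le k\le K\}\subset\mathbb Z\times\mathbb Z_r.$$
Let $\Lambda_j$ be the diagonal matrix whose entry at $x\in T$ is the first coordinate of $x$. Then $\Lambda\in\mathscr P$, and
$$\|\Lambda\|^2=d\Big(2r+2\sum_{k=1}^K4^k\Big)\le46\,d\,4^K.$$
Let $S_0=\{(x_1,\dots,x_d)\in T^d:\sum_jx_j=0\}$, and let $o$ be the multi-index with all coordinates equal to $(2^K,0)$. The set $S=S_0\cup\{o\}$ is *free*: any two of its elements differ in at least two coordinates. Tensors supported on $S$ therefore have diagonal Gram matrices.

**The starting tensor.** Choose $Y$ with support exactly $S_0$ and with simple Gram spectra. This is possible because, in each mode, the eigenvalues are sums of squares over disjoint nonempty sets of entries. We claim that $\ker L_Y=\mathbb R\Lambda$.

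Clearly $\hat\Lambda Y=0$. If $\hat AY=0$, then $\langle Y,[\hat A,\hat B]Y\rangle=0$ for all tuples $B$. So each $A_j$ commutes with the $j$th Gram matrix and is diagonal, say with entries $a_j(x)$. These satisfy $\sum_ja_j(x_j)=0$ on $S_0$.

The permutations of $(x,-x,0,\dots,0)$ show that all functions $a_j-a_j(0)$ coincide with one odd function $a$. The points $(x,y,-x-y,0,\dots,0)$ give $a(x+y)=a(x)+a(y)$ whenever $x,y,x+y\in T$. Hence $a$ vanishes on $\{0\}\times\mathbb Z_r$ and is a multiple of the first coordinate. Equality of traces and $\sum_ja_j(0)=0$ force $a_j(0)=0$. This proves the claim.

Let $X_0=RY+e_o$ and let $R\to\infty$. Unit tuples $A$ for which $\|\hat AX_0\|$ stays bounded can accumulate only at $\pm\Lambda/\|\Lambda\|$. By freeness, the entry of $\hat AX_0$ at $o$ is $\langle e_o,\hat Ae_o\rangle$. Consequently,
$$\liminf_{R\to\infty} s(X_0)^2\ge\frac{d^24^K}{\|\Lambda\|^2}\ge\frac d{46}.$$
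Fix $R$ so large that $\kappa(X_0)^2\ge d/12$.

**The target.** Put $E_j=-3n^{-1/2}\operatorname{sign}(\Lambda_j)$. These matrices are traceless, and $E$ satisfies the stated bounds. Moreover,
$$\langle\Lambda,G\rangle\le d\,2^K-6dr/\sqrt n\le-\tfrac12d\sqrt n.$$
On the other hand, every $Z$ supported on $S$ has $\langle\Lambda,\Phi(Z)\rangle=d\,2^KZ(o)^2\ge0$.

For such $Z$, the map $L_Z$ sends diagonal tuples to tensors supported on $S$, and tuples with zero diagonal to tensors vanishing on $S$. So $\Phi'(Z)^+$ sends the diagonal residual to a tensor supported on $S$. All iterates thus remain supported on $S$, and their residuals are bounded away from zero.

For $n\ge9216^2$ we have $\|E\|_\infty\le\kappa(X_0)^2/(256d)$, so $G$ is feasible by (3.1). □

## 6 Conclusions and open problems

For equal mode sizes and fixed order, the radius within which the squared higher-order singular values move freely is $\kappa_*^2$, up to constants independent of $n$. In the worst case, Newton's method reaches only a fraction of order $n^{-1/2}$ of the spectral-norm radius that its starting tensor certifies.

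We have not determined the optimal dependence on $d$ in Theorem 2.3. The constant $c$ is not explicit, because of the argument in Section 4.2. It also remains open to treat unequal mode sizes, and to compute a well-conditioned tensor efficiently from its Gram matrices.
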